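\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From noisy trajectories back to noisy thresholds: linear transforms of the
leaky integrate-and-fire model into age-structured models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dumont, Henry and Tarniceriu found an integral transform that carries the solutions of an
age-structured escape-rate model to solutions of the Fokker--Planck equation of the noisy leaky
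integrate-and-fire neuron. We ask which transforms go in the opposite direction. We consider
uncoupled neurons with constant input $\mu$, noise $\sigma$, threshold $1$ and reset $v_r$,
potential densities with an exponential moment, and escape-rate models with bounded hazard.
Every bounded linear reverse transform has finite rank, and a positive one retains only the total
mass. A reverse transform that retains more exists, for some hazard, if and only if
$\mu>(1+v_r)/2$. This rests on a spectral result: whatever the noise, the Fokker--Planck operator
has real spectrum exactly when $\mu\le(1+v_r)/2$. For the neuron's own hazard we list all the
reverse transforms. As $\sigma\to0$, the dimension of the space they form is $1$ for $\mu<1$, is
asymptotic to $(4/\pi^2)\log^2(1/\sigma)$ for $\mu=1$, and is of order $\sigma^{-2}$ for $\mu>1$.
One of them recovers the age density from the current potential density, with an error whose
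exponential rate in time no uniformly H\"older continuous reconstruction can improve.
\end{abstract}

\section{Introduction}

There are two standard places to put the noise in a model of a spiking neuron. In the noisy leaky
integrate-and-fire (NLIF) model, white noise drives the membrane potential and the threshold is
fixed. A population of such neurons obeys a Fokker--Planck (FP) equation \cite{CCP,Knight}. In an
escape-rate model, the state is the \emph{age}, that is, the time since the last spike, and spikes
occur at random with an age-dependent hazard. The population then obeys an age-structured (AS)
equation. The second description is the easier one to analyze, and much work has gone into
approximating the first by the second \cite{PG,Schwalger}.

Dumont, Henry and Tarniceriu \cite{DHT1} gave an exact link. When the hazard is the one generated by
the NLIF neuron, a time-independent probability kernel $F$ turns every solution of the AS equation
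into a solution of the FP equation. In probabilistic terms, $F$ intertwines two Markov semigroups
\cite{RP}. They single out the inverse transform as the main remaining problem, argue that its kernel
has to depend on time, and suggest Bayes' rule at equilibrium as an approximation. They later
expressed the age density through the whole past of the potential density \cite{DHT2}, and obtained
both densities as marginals of a joint one \cite{DHT3}.

In this paper we ask for less than an inverse, and obtain a complete answer. \emph{Which linear maps,
applied at each instant to a solution of the FP equation, produce a solution of an AS equation?} The
map need not undo $F$, and the hazard may be any bounded function. We call such a map a \emph{reverse
transform}. It is required to be bounded on densities with an exponential moment, and it is
\emph{trivial} if it sees only the total mass. As in \cite{DHT1}, the neurons are uncoupled, the input
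$\mu$ and the noise $\sigma$ are constant, the threshold is $1$ and the reset is $v_r<1$. We prove the
following.

\begin{enumerate}
\item Every reverse transform has finite rank, and every positive one is trivial. Nontrivial ones
exist, for some bounded hazard, if and only if $\mu>(1+v_r)/2$ (Proposition~\ref{any}).
\item The FP operator has real spectrum if and only if $\mu\le(1+v_r)/2$ (Proposition~\ref{real}).
Damped oscillatory modes thus appear at the midpoint of reset and threshold, at every noise level.
\item For the hazard of \cite{DHT1}, the reverse transforms form an explicit space of finite dimension
$M$ (Proposition~\ref{own}). At small noise, $M$ has three different behaviors, according to whether
$\mu<1$, $\mu=1$ or $\mu>1$ (Proposition~\ref{small}).
\item One of these transforms recovers the age density with error $O((1+t)e^{-\lambda t})$, where
$\lambda$ is the limit of the hazard. No uniformly H\"older continuous reconstruction has a better
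exponential rate. When $M>1$ and the slowest oscillation is excited, the error of Bayes' rule at
equilibrium decays more slowly, like the distance to equilibrium itself (Proposition~\ref{large}).
\end{enumerate}

The spectrum of the FP operator has been studied at length in neuroscience. We refer to
\cite{Knight,MDG} for eigenfunction expansions, to \cite{PGS,VM} for the characteristic equation in
terms of the inter-spike interval, and to \cite{FVM} for a recent treatment with refractoriness. The
modes of the AS equation that we use appear in \cite{PGS}. For constant drift and a reflecting barrier,
the passage from real to complex eigenvalues is described in \cite{MDG}. Probabilists have asked, for
diffusions that jump from the boundary, whether the spectrum is real and how the spectral gap compares
with the principal Dirichlet eigenvalue \cite{BP}. Their sharpest answers concern Brownian motion on an
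interval, with or without constant drift \cite{KW,LLR}. To our knowledge, the exact threshold for the
leaky model has not been established before. Our proofs use Kent's decomposition of hitting times
\cite{Kent} and an integral of Durand \cite{Durand}, both of which we rederive in the form needed.

Section~2 recalls the two population models. Section~3 locates the slow modes by means of the
inter-spike interval, and Section~4 treats the whole FP spectrum. The reverse transforms are classified
in Section~5. Large times and small noise are the subject of Section~6. Table~\ref{tab} collects the
notation.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||l|}
\hline
\bf Notation & \bf Meaning\\
\hline
$p(t,v)$, $U_t$ & Density of potentials and its evolution operator\\
$n(t,a)$, $A_t$ & Density of ages and its evolution operator\\
$r(t)$ & Firing rate\\
$q(a,v)$ & Density of the potential at age $a$, before the next spike\\
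$f$, $P$, $S$ & Interval density, survivor function and hazard of the NLIF neuron\\
$\lambda$ & Limit of $S$, equal to the principal Dirichlet eigenvalue\\
$x_r$, $x_T$ & Rescaled reset and threshold\\
$z_k$, $M$ & Eigenvalues with real part larger than $-\lambda$, and their number\\
\hline
\end{tabular}
\end{center}
\caption{Main notation.}\label{tab}
\end{table}

\section{The population density functions}

\subsection{Fokker--Planck formalism}

The potential follows $\mathrm{d}v=(\mu-v)\dd t+\sigma\dd W$, with $\mu\in\mathbb R$ and $\sigma>0$,
and jumps to $v_r$ when it reaches $1$. Its density on $(-\infty,1)$ solves
\begin{equation}\label{FP}
\partial_tp+\partial_v[(\mu-v)p]-\frac{\sigma^2}{2}\partial_v^2p=\delta(v-v_r)\,r(t),\qquad
p(t,1)=0,\qquad r(t)=-\frac{\sigma^2}{2}\partial_vp(t,1).
\end{equation}
By a solution we mean the density of this process, extended by linearity to complex initial data in
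\[
X=L^1\big((-\infty,1),e^{|v|}\dd v\big).
\]
We write $\langle\phi,p\rangle=\int\phi p\dd v$, and $\|\cdot\|_1$ for unweighted $L^1$ norms.

Let $T$ be the time of the first spike. For a neuron started at $v_0$, let $f_{v_0}$ be the density of
$T$, and let $q_{v_0}(t,\cdot)$ be the density of the potential on the event $\{T>t\}$. The index is
dropped when $v_0=v_r$. The survivor function and the hazard are
\[
P(a)=\int_{-\infty}^1q(a,v)\dd v,\qquad S(a)=\frac{f(a)}{P(a)}.
\]
Conditioning on the last spike gives the solution with initial datum $p$:
\begin{equation}\label{duhamel}
U_tp=Q_tp+\int_0^tr(t-a)\,q(a,\cdot)\dd a,\qquad r=f_p+f*r.
\end{equation}
Here $Q_tp=\int q_{v_0}(t,\cdot)p(v_0)\dd v_0$ and $f_p=\int f_{v_0}p(v_0)\dd v_0$.

\subsection{Age-structure formalism}

Let $\tilde S\ge0$ be a bounded measurable hazard. Put $\tilde P(a)=\exp(-\int_0^a\tilde S)$ and
$\rho(n)=\int_0^\infty\tilde Sn\dd a$. The AS equation
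\[
\partial_tn+\partial_an+\tilde S(a)n=0,\qquad n(t,0)=\rho(n(t,\cdot)),
\]
generates a semigroup $\tilde A_t$ on $L^1(0,\infty)$ that conserves $\int n$ and satisfies
\cite{Webb}
\begin{equation}\label{AS}
(\tilde A_tn)(a)=
\begin{cases}
n(a-t)\,\tilde P(a)/\tilde P(a-t), & a>t,\\
\tilde P(a)\,\rho(\tilde A_{t-a}n), & a<t.
\end{cases}
\end{equation}
We write $A_t$ when $\tilde S=S$. The result of \cite{DHT1} is that $FA_t=U_tF$, where
\[
(Fn)(v)=\int_0^\infty\frac{q(a,v)}{P(a)}\,n(a)\dd a .
\]

\begin{definition}
A \emph{reverse transform} for the hazard $\tilde S$ is a bounded linear operator
$\Lambda:X\to L^1(0,\infty)$ such that $\Lambda U_t=\tilde A_t\Lambda$ for all $t\ge0$. It is
\emph{trivial} if $\Lambda p$ depends only on $\int p$.
\end{definition}

\section{The inter-spike interval and the slow modes}

Set $\eps=\sigma/\sqrt2$ and $x=(v-\mu)/\eps$. We identify functions of $v$ with functions of $x$. The
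reset and the threshold become $x_r<x_T$, and the generator between spikes becomes
\[
L=\partial_x^2-x\partial_x=w^{-1}\partial_x\,w\,\partial_x,\qquad w(x)=e^{-x^2/2}.
\]
The condition $\mu\le(1+v_r)/2$ reads $x_r+x_T\ge0$, or equivalently $|x_r|\le x_T$.

We use the following facts on parabolic cylinder functions \cite[Chapter 12]{DLMF}. The function
\begin{equation}\label{h}
h(x,z)=\frac1{\Gamma(z)}\int_0^\infty t^{z-1}e^{xt-t^2/2}\dd t\qquad(\re z>0)
\end{equation}
extends to an entire function of $z$ and solves $Lh=zh$. It satisfies
\begin{equation}\label{hprop}
\partial_xh(x,z)=z\,h(x,z+1),\qquad h(0,z)=\frac{2^{-z/2}\sqrt\pi}{\Gamma((z+1)/2)} .
\end{equation}
As $x\to-\infty$, $h(x,z)\sim|x|^{-z}$ locally uniformly in $z$, while every independent solution grows
like $e^{x^2/2}$ times a power of $|x|$. We put $m=\partial_xh/h$.

On $(-\infty,b)$, with a Dirichlet condition at $b$, the operator $-L$ is self-adjoint in $L^2(w)$. Its
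eigenvalues $0<\lambda_1(b)<\lambda_2(b)<\cdots$ are the zeros of $\nu\mapsto h(b,-\nu)$, and they
decrease strictly with $b$. Let $\lambda=\lambda_1(x_T)$. The eigenfunction expansion of $P$ gives
$P(a)\sim ce^{-\lambda a}$ with $c>0$, and $S(a)\to\lambda$. The density $f$ is continuous and vanishes
at $0$. Hence $f$ and $S$ are bounded, and
\begin{equation}\label{Ptail}
C^{-1}e^{-\lambda a}\le P(a)\le Ce^{-\lambda a}\qquad(a\ge0).
\end{equation}
The Laplace transform of the first passage time is classical \cite{DS}:
\begin{equation}\label{laplace}
\E_ve^{-zT}=\frac{h(x,z)}{h(x_T,z)}\qquad(\re z>-\lambda).
\end{equation}
We introduce
\[
\Delta(z)=h(x_T,z)-h(x_r,z),\qquad
\Psi(z)=\int_{x_r}^{x_T}m(x,z)\dd x\quad\big(z\notin(-\infty,-\lambda]\big).
\]
Thus $e^{-\Psi}$ is the Laplace transform of $f$, and $\Delta=h(x_r,\cdot)(e^\Psi-1)$. The first lemma
is Kent's decomposition \cite{Kent}.

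\begin{lemma}\label{kent}
If $\im z>0$, then $\im m(b,z)>0$ for every $b$. Moreover,
\begin{equation}\label{Psi}
\Psi(z)=\int_\lambda^\infty\Big(\frac1\nu-\frac1{\nu+z}\Big)\xi(\nu)\dd\nu,\qquad
\xi(\nu)=\#\{j:\lambda_j(x_T)\le\nu<\lambda_j(x_r)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_j$ be the real orthonormal Dirichlet eigenfunctions on $(-\infty,b)$, and let $(\cdot,\cdot)$ be
the scalar product of $L^2(w)$. The function $g=h(\cdot,z)/h(b,z)$ satisfies $(L-z)(g-1)=z$ and
$g(b)=1$. Hence $(g,e_j)=\lambda_j(1,e_j)/(z+\lambda_j)$. Integrating $(wg')'=zwg$ gives
\[
w(b)\,m(b,z)=z\,(g,1)=\sum_j\frac{z}{z+\lambda_j}\,\lambda_j(1,e_j)^2 .
\]
We have $\lambda_j(1,e_j)=-w(b)e_j'(b)$, and Hadamard's variational formula reads
$\lambda_j'(b)=-w(b)e_j'(b)^2$. Therefore
\[
m(b,z)=\sum_j\frac{z}{z+\lambda_j(b)}\cdot\frac{-\lambda_j'(b)}{\lambda_j(b)} .
\]
The first claim follows. Integration in $b$ gives \eqref{Psi} for $z>0$, and then for all $z$ by
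analytic continuation.
\end{proof}

We call \emph{slow modes} the zeros of $\Delta$ with $\re z>-\lambda$. They can be counted exactly.

\begin{lemma}\label{slow}
There is a unique $y_*>0$ with $\re\Psi(-\lambda+iy_*)=0$. Put
\begin{equation}\label{M}
\Theta=\im\Psi(-\lambda+iy_*)>0,\qquad K=\lceil\Theta/2\pi\rceil-1,\qquad M=2K+1.
\end{equation}
There are $M$ slow modes $z_{-K},\dots,z_K$, characterized by $\Psi(z_k)=2\pi ik$. They satisfy $z_0=0$,
$z_{-k}=\overline{z_k}$, $\im z_k>0$ for $k>0$, and
\[
0>\re z_1>\dots>\re z_K>-\lambda .
\]
There are zeros of $\Delta$ on the line $\re z=-\lambda$ only if $\Theta\in2\pi\mathbb Z$. All zeros with
$\re z\ge-\lambda$ are simple.
\end{lemma}

\begin{proof}
Since $\lambda_1(x_r)>\lambda$, the function $h(x_r,\cdot)$ does not vanish for $\re z\ge-\lambda$. So
$\Delta(-\lambda)\ne0$, and elsewhere in this half-plane the zeros of $\Delta$ are the points where
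$\Psi\in2\pi i\mathbb Z$. By \eqref{Psi},
\[
\Psi'(z)=\int_\lambda^\infty\frac{\xi(\nu)}{(\nu+z)^2}\dd\nu .
\]
This is positive for real $z>-\lambda$, so $0$ is the only real zero. It has negative imaginary part
when $\re z\ge-\lambda$ and $\im z>0$. In particular all the zeros in question are simple. Formula
\eqref{Psi} also gives $\re\Psi(z)>0$ when $\re z\ge0$ and $z\neq0$.

Fix $0<s\le\lambda$. The function $y\mapsto\re\Psi(-s+iy)$ has derivative $-\im\Psi'>0$. By monotone
convergence, its limit at $y=0$ lies in $[-\infty,0)$, and its limit at infinity is
$\int\xi(\nu)\dd\nu/\nu=\Psi(+\infty)=+\infty$. It therefore has a unique zero $y(s)$, which is smooth in
$s$. Since $\re\Psi(iy)>0$ for $y>0$, we have $y(s)\to0$ as $s\to0$.

Write $\Psi(-s+iy(s))=i\vartheta(s)$. Differentiating gives $-1+iy'=i\vartheta'/\Psi'$, whose real part
yields
\[
\vartheta'(s)=\frac{|\Psi'|^2}{-\im\Psi'}>0 .
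\]
Thus $\vartheta$ increases from $0$ to $\Theta$ on $(0,\lambda]$. The zeros in the upper half-plane
correspond to the values of $s$ with $\vartheta(s)\in2\pi\mathbb Z$, and those in the lower half-plane are
their conjugates.
\end{proof}

\section{The spectrum of the Fokker--Planck equation}

The characteristic equation $\Delta(z)=0$ is well known \cite{PGS,VM}. We need it, together with a
spectral decomposition, in the space $X$.

\begin{lemma}\label{semigroup}
The operators $U_t$ form a strongly continuous semigroup on $X$, and they are compact for $t>0$. The
eigenvalues of the generator $\mathcal A$ are the zeros of $\Delta$, and the eigenvector of
$\mathcal A^*$ at $z$ is $h(\cdot,z)$. A simple zero is an algebraically simple eigenvalue. For
$0<t_0<t_1$, the firing rate of $U_tp$ satisfies
\begin{equation}\label{rate}
\int_0^{t_1}|r|\dd t+\sup_{[t_0,t_1]}|r|\le C\|p\|_X .
\end{equation}
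\end{lemma}

\begin{proof}
The density $q_{v_0}(t,\cdot)$ is dominated by a Gaussian density with mean $\mu+(v_0-\mu)e^{-t}$ and
variance $\sigma^2(1-e^{-2t})/2$. So $Q_t$ and $q(t,\cdot)$ are bounded in $X$ for $t\le t_1$. For
$t_0\le t\le t_1$ we also have, uniformly in $v_0$,
\begin{equation}\label{gauss}
q_{v_0}(t,v)\le C,\qquad\int e^{\kappa|v|}q_{v_0}(t,v)\dd v\le Ce^{|v_0|},\quad\text{where }
\kappa=e^{t_0}>1.
\end{equation}
The interior and boundary gradient estimates for parabolic equations \cite{Lieberman} then bound
$\partial_vq_{v_0}(t,v)$, uniformly in $v_0$, for $v$ in compact subsets of $(-\infty,1]$. In particular
$f_{v_0}(t)\le C$ on $[t_0,t_1]$. Since $f$ is bounded, Gronwall's lemma applied to \eqref{duhamel} gives
\eqref{rate}.

The gradient bound and \eqref{gauss} show that $Q_t$ is compact. In the integral in \eqref{duhamel}, the
ages $a<\delta$ contribute an operator of norm $O(\delta)$, by \eqref{rate}. The other ages contribute a
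compact operator, because the curve $\{q(a,\cdot):\delta\le a\le t\}$ is compact in $X$. Hence $U_t$ is
compact. As $t\to0$ we have $Q_tp\to p$ and $\int_0^t|r|\to0$, which gives strong continuity. The
semigroup law is the Markov property.

Now $\mathcal A$ has compact resolvent, so its eigenvalues and their multiplicities are those of
$\mathcal A^*$, acting on functions bounded by $Ce^{|v|}$. For $p\in C_c^\infty(-\infty,1)$ the integral
in \eqref{duhamel} is $o(t)$, so $\mathcal Ap$ is the formal adjoint of $L$ applied to $p$. Therefore
$\mathcal A^*\phi=g$ implies $L\phi=g$. By the growth condition, an eigenvector at $z$ must be a multiple
of $h(\cdot,z)$. Likewise the next vector of a Jordan chain must be $\partial_zh(\cdot,z)$ plus a multiple
of $h(\cdot,z)$. These functions and their derivatives grow polynomially, and for them It\^o's formula
gives
\[
U_t^*\phi-\phi=\int_0^tU_s^*L\phi\dd s+\big(\phi(v_r)-\phi(1)\big)\,\E_v[\text{number of spikes in }[0,t]].
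\]
Such a function is in the domain of $\mathcal A^*$, with $\mathcal A^*\phi=L\phi$, exactly when the last
term vanishes. So $h(\cdot,z)$ is an eigenvector if and only if $\Delta(z)=0$, and the chain continues if
and only if $\Delta'(z)=0$ as well.
\end{proof}

The spectral theory of compact semigroups \cite[Section V.3]{EN} now applies. For each $\kappa\ge0$, only
finitely many eigenvalues have $\re z\ge-\kappa$. The corresponding spectral projection $\Pi_\kappa$ has
finite rank, and
\begin{equation}\label{decay}
\|U_t(I-\Pi_\kappa)\|\le Ce^{-\kappa't}\quad\text{for some }\kappa'>\kappa .
\end{equation}
By Lemma~\ref{slow}, the eigenvalue $0$ is simple and all the others have negative real part. In
particular $U_t$ is uniformly bounded.

\begin{proposition}\label{real}
Let $\sigma>0$ be arbitrary. If $\mu\le(1+v_r)/2$, all the eigenvalues of the FP equation are real. If
$\mu>(1+v_r)/2$, infinitely many of them are not real.
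\end{proposition}

The first assertion depends on a comparison of fluxes at the nodes of a solution. It is close to the
monotonicity of the band functions of a magnetic strip \cite{GS}. We derive it from Durand's
Nicholson-type integral for Hermite functions \cite{Durand}.

\begin{lemma}\label{flux}
Let $\nu\ge0$, and let $e$ be a real solution of $Le=-\nu e$ that vanishes at $x_1$ and at $x_2$. If
$|x_1|\le|x_2|$, then $|w(x_2)e'(x_2)|\le|w(x_1)e'(x_1)|$.
\end{lemma}

\begin{proof}
The function $u=e^{-x^2/4}e(x)$ solves $u''+Vu=0$ with $V=\nu+\frac12-\frac{x^2}4$. With $\tau=\tanh t$,
define
\[
Y(x)=\int_0^\infty G(t,x)\dd t,\qquad
G(t,x)=\frac{\exp\big(-(2\nu+1)t+\tau x^2/2\big)}{\sqrt{\sinh2t}} .
\]
Using $\coth2t=(1+\tau^2)/2\tau$, one finds
\[
\partial_x^3G+4V\partial_xG+2V'G
=x\big[3\tau^2-1+(4\nu+2)\tau-\tau(1-\tau^2)x^2\big]G=-2x\,\partial_t(\tau G).
\]
Since $\tau G$ vanishes at $t=0$ and at $t=\infty$, it follows that $Y'''+4VY'+2V'Y=0$. Consequently
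\[
\frac{\mathrm d}{\mathrm dx}\Big[Yu'^2-Y'uu'+\Big(\frac{Y''}2+VY\Big)u^2\Big]
=\frac12\big(Y'''+4VY'+2V'Y\big)u^2=0 .
\]
At a zero of $e$, the bracket equals $Yu'^2=e^{x^2/2}Y(x)\,(we')^2$. The factor $e^{x^2/2}Y(x)$ is
positive, even, and increasing in $|x|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{real}]
Assume first that $|x_r|\le x_T$, and suppose that $\Delta(z)=0$ with $\im z>0$. The function
$\phi=h(\cdot,z)/h(x_r,z)$ equals $1$ at both $x_r$ and $x_T$. By Lemma~\ref{kent},
$\im\phi'(x_r)>0$.

We compute the same derivative from the other side. Let $(\nu_j,e_j)$ be the Dirichlet eigenpairs of
$-L$ on $(x_r,x_T)$, real and orthonormal in $L^2(w)$, and put $J_j=we_j'$. Since $(L-z)(\phi-1)=z$,
\[
\phi-1=-\sum_j\frac z{z+\nu_j}\,(1,e_j)\,e_j,\qquad\nu_j(1,e_j)=J_j(x_r)-J_j(x_T).
\]
The series converges in the graph norm of $L$, hence in $C^1[x_r,x_T]$. Therefore
\[
w(x_r)\phi'(x_r)=-\sum_j\frac z{z+\nu_j}\cdot\frac{J_j(x_r)\big(J_j(x_r)-J_j(x_T)\big)}{\nu_j}.
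\]
By Lemma~\ref{flux} the second factor of each term is nonnegative, and the first factor has positive
imaginary part. So $\im\phi'(x_r)\le0$, a contradiction. Zeros with $\im z<0$ are excluded by conjugation.

Assume now that $c=-(x_r+x_T)/4$ is positive, and put $\ell=x_T-x_r$. Let $z=\eta^2$, where
$c/2\le\re\eta\le2c$ and $\im\eta\to+\infty$. Then $\im z\to+\infty$ and $\arg(-z)\to0$. By \eqref{hprop},
the reflection formula and Stirling's formula,
\[
m(0,z)=\sqrt2\,\frac{\Gamma((z+1)/2)}{\Gamma(z/2)}
=\sqrt2\,\tan\frac{\pi z}2\;\frac{\Gamma(1-z/2)}{\Gamma((1-z)/2)}=\eta\,(1+o(1)).
\]
The function $u=e^{-x^2/4}h(x,z)/h(0,z)$ satisfies
\[
u(x)=\cosh\eta x+\frac{m(0,z)}\eta\sinh\eta x
+\int_0^x\frac{\sinh\eta(x-t)}\eta\Big(\frac{t^2}4-\frac12\Big)u(t)\dd t .
\]
As $\re\eta$ is bounded, $u(x)=e^{\eta x}+o(1)$ uniformly for bounded $x$. Hence
\[
e^{-x_r^2/4-\eta x_r}\,\frac{\Delta(\eta^2)}{h(0,\eta^2)}=e^{(\eta-c)\ell}-1+o(1).
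\]
By Rouch\'e's theorem, for every large integer $j$ there is a zero at $\eta=c+2\pi ij/\ell+o(1)$. Its square
is not real.
\end{proof}

\section{The links from the FP problem to the AS problem}

We can now state our main result.

\begin{proposition}\label{any}
Let $\sigma>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every bounded hazard, every reverse transform has finite rank. If it maps nonnegative
functions to nonnegative functions, it is trivial.
\item[(ii)] If $\mu\le(1+v_r)/2$, then for every bounded hazard every reverse transform is trivial.
\item[(iii)] If $\mu>(1+v_r)/2$, then for every $N\ge1$ there is a bounded hazard that admits a real
reverse transform of rank $2N+1$.
\end{enumerate}
\end{proposition}

\begin{remark}
A conditional probability $\mathcal P(a\,|\,v)$ defines a positive operator. By (i), if it is independent of
time and carries all FP solutions to AS solutions, then it does not depend on $v$. This makes precise, for
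every bounded hazard, the obstruction anticipated in \cite{DHT1}. The nontrivial transforms in (iii) have
signed kernels.
\end{remark}

The proof uses an elementary fact.
\begin{quote}
$(*)$ Let $g(a)=\sum_z\pi_z(a)e^{-za}$ be a finite sum, where the $\pi_z$ are polynomials and each $z$ is
non-real with $\re z<0$. If $g$ is real and not identically zero, it is unbounded above and below on
$[0,\infty)$.
\end{quote}
Indeed $g(a)=a^je^{sa}(g_0(a)+o(1))$, where $s>0$ and $g_0$ is a nonzero real trigonometric polynomial with
mean zero. Such a $g_0$ has a positive upper limit and a negative lower limit.

\begin{proof}[Proof of Proposition~\ref{any}]
Let $\Lambda$ be a reverse transform for $\tilde S$, and let $\kappa=\sup\tilde S$. The first line of
\eqref{AS} gives $\|\tilde A_tn\|_1\ge e^{-\kappa t}\|n\|_1$. If $\Pi_\kappa p=0$, then by \eqref{decay}
\[
e^{-\kappa t}\|\Lambda p\|_1\le\|\tilde A_t\Lambda p\|_1=\|\Lambda U_tp\|_1\le Ce^{-\kappa't},
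\]
so $\Lambda p=0$. Thus $\Lambda=\Lambda\Pi_\kappa$ has finite rank.

On the finite-dimensional space $\Pi_\kappa X$, the semigroup extends to the group $e^{t\mathcal A}$. For $p$
in this space we have $\Lambda p=\tilde A_t\Lambda e^{-t\mathcal A}p$ for every $t>0$. The second line of
\eqref{AS} therefore gives
\begin{equation}\label{form}
(\Lambda p)(a)=\tilde P(a)\,\rho\big(\Lambda e^{-a\mathcal A}p\big)\qquad\text{for a.e. }a>0 .
\end{equation}
So $\Lambda$ maps the generalized eigenspace $E_z$ to functions $\tilde P(a)\pi(a)e^{-za}$, with $\pi$ a
polynomial.

Suppose that $\Lambda E_z\ne\{0\}$. Choose $p\in E_z$ with $\Lambda p\ne0$ and $\Lambda(\mathcal A-z)^jp=0$ for
all $j\ge1$. Then $\tilde A_t\Lambda p=e^{zt}\Lambda p$, and by \eqref{form} $\Lambda p$ is a multiple of
$\tilde Pe^{-za}$. Since $\tilde A_t$ conserves mass, we obtain
\begin{equation}\label{cond}
\tilde Pe^{-za}\in L^1(0,\infty),\qquad\text{and}\qquad\int_0^\infty\tilde P(a)e^{-za}\dd a=0\ \text{ if }z\ne0 .
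\end{equation}
In particular $z$ is either zero or non-real. The projection of $p$ on $E_0$ is $\int p$ times the stationary
density. Hence, for every $p\in X$,
\[
\frac{(\Lambda p)(a)}{\tilde P(a)}=c\int p\dd v+g_p(a),
\]
where $c$ is a constant and $g_p$ is a sum of the type in $(*)$, taken over non-real FP eigenvalues.

If $\mu\le(1+v_r)/2$ there are no such eigenvalues, by Proposition~\ref{real}, and (ii) follows. If $\Lambda$ is
positive and $p\ge0$, then $g_p$ is real and bounded below, so $g_p=0$ by $(*)$. By linearity $\Lambda$ is
trivial, which completes (i).

For (iii), Proposition~\ref{real} provides distinct eigenvalues $\zeta_1,\dots,\zeta_N$ in the upper half-plane.
By $(*)$, no half-space of $\C^N=\mathbb R^{2N}$ contains the curve
$\{(e^{-\zeta_1a},\dots,e^{-\zeta_Na}):a\ge0\}$. Its convex hull is therefore all of $\C^N$. Fix
$s>\max_j|\re\zeta_j|$. There is then a random variable $T_0\ge0$, taking finitely many values, such that
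\[
\E e^{-\zeta_jT_0}=1+\zeta_j/s\qquad(1\le j\le N).
\]
Let $\tilde T$ be the sum of $T_0$ and an independent exponential variable of rate $s$. Its density is
$s\,\Prob(T_0\le a<\tilde T)$, so its hazard $\tilde S$ is at most $s$. Also $\tilde P(a)\le Ce^{-sa}$ and
$\E e^{-\zeta_j\tilde T}=1$. For $\zeta$ in the set $Z=\{0,\zeta_j,\overline{\zeta_j}:j\le N\}$, the function
$\tilde P(a)e^{\zeta(t-a)}$ is thus an integrable solution of the AS equation. By Lemma~\ref{semigroup},
\[
(\Lambda p)(a)=\tilde P(a)\sum_{\zeta\in Z}\langle h(\cdot,\zeta),p\rangle\,e^{-\zeta a}
\]
is a reverse transform. It is real and has rank $2N+1$.
\end{proof}

We return to the hazard $S$ of the NLIF neuron itself. For each slow mode, define
\[
\phi_k(v)=\E_ve^{-z_kT},\qquad n^{(k)}(a)=\frac{P(a)e^{-z_ka}}{\Psi'(z_k)} .
\]
Here $\phi_0=1$, and $n^{(0)}$ is the stationary age density $n_\infty$. The functions $\phi_k$ grow like a power
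of $|v|$, which is why $X$ carries a weight.

\begin{proposition}\label{own}
The reverse transforms for the hazard $S$ are exactly the operators
\[
\Lambda p=\sum_{|k|\le K}c_k\,\langle\phi_k,p\rangle\,n^{(k)},\qquad c_k\in\C .
\]
They form a space of dimension $M$, given by \eqref{M}. A nontrivial one exists if and only if $\Theta>2\pi$.
\end{proposition}

\begin{proof}
By \eqref{cond} and \eqref{Ptail}, $\Lambda$ vanishes on $E_z$ unless $\re z>-\lambda$. The remaining eigenvalues
are the $z_k$. They are algebraically simple, with dual eigenvectors $\phi_k$, by Lemmas~\ref{slow}
and~\ref{semigroup} and by \eqref{laplace}. Formula \eqref{form} now gives the stated form.

Conversely, $n^{(k)}$ is integrable and $\int fe^{-z_ka}\dd a=1$, so $A_tn^{(k)}=e^{z_kt}n^{(k)}$. Also
$\langle\phi_k,U_tp\rangle=e^{z_kt}\langle\phi_k,p\rangle$. Each term of the sum is therefore a reverse transform.
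\end{proof}

Allowing nonlinear or time-dependent maps does not remove the finite-dimensional restriction. Let $\mathcal D$ be
the set of probability densities in $X$, and let $0<\theta\le1$. We call a family of maps
$\Lambda_t:\mathcal D\to L^1(0,\infty)$ \emph{uniformly $\theta$-H\"older} if, on each bounded subset of
$\mathcal D$,
\[
\|\Lambda_tp-\Lambda_tp'\|_1\le C\|p-p'\|_X^\theta
\]
with $C$ independent of $t\ge0$.

\begin{proposition}\label{nonlinear}
Suppose that $(\Lambda_t)$ is uniformly $\theta$-H\"older and that $\Lambda_tU_tp=A_t\Lambda_0p$ for all
$p\in\mathcal D$ and $t\ge0$. Then $\Lambda_0p$ depends only on the finite-dimensional projection
$\Pi_{\lambda/\theta}\,p$.
\end{proposition}

\begin{proof}
By \eqref{AS} and \eqref{Ptail}, there is $c>0$ such that
\begin{equation}\label{lower}
\|A_tn\|_1\ge ce^{-\lambda t}\|n\|_1 .
\end{equation}
Trajectories of $U_t$ are bounded. So \eqref{decay} shows that
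\begin{equation}\label{close}
\|\Lambda_tU_tp-\Lambda_tU_tp'\|_1=o(e^{-\lambda t})\qquad\text{whenever }\ \Pi_{\lambda/\theta}(p-p')=0 .
\end{equation}
Apply \eqref{lower} to $n=\Lambda_0p-\Lambda_0p'$.
\end{proof}

\section{Asymptotic behavior}

\subsection{Large times}

Let $p(t)=U_tp_0$ with $p_0\in\mathcal D$. Whatever the initial ages, the time since the last spike has density
$P(a)r(t-a)$ on $0<a<t$ \cite{DHT2}. We call \emph{age density} of this solution any probability density $n(t)$
on $(0,\infty)$ with these values on $(0,t)$. If $p_0=Fn_0$, then $A_tn_0$ is an age density, because the two
models have the same firing rate.

We compare two time-independent estimates of $n(t)$ from $p(t)$:
\[
\Lambda_*p=\sum_{|k|\le K}\langle\phi_k,p\rangle\,n^{(k)},\qquad
(Bp)(a)=\int_{-\infty}^1\frac{q(a,v)}{\int_0^\infty q(s,v)\dd s}\,p(v)\dd v .
\]
The first is the reverse transform with all $c_k=1$. The second is Bayes' rule at equilibrium, as proposed in
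\cite{DHT1}.

\begin{proposition}\label{large}
\leavevmode
\begin{enumerate}
\item[(i)] For every $p_0\in\mathcal D$ and every age density,
\[
\|\Lambda_*p(t)-n(t)\|_1\le C(1+t)e^{-\lambda t}\|p_0\|_X .
\]
The factor $1+t$ can be omitted if $\Theta\notin2\pi\mathbb Z$.
\item[(ii)] For every uniformly H\"older family $(\Lambda_t)$, there is a probability density $n_0$ such that
$p_0=Fn_0\in\mathcal D$ and
\[
\limsup_{t\to\infty}\,e^{\lambda t}\,\|\Lambda_tp(t)-A_tn_0\|_1>0 .
\]
\item[(iii)] Suppose that $M>1$ and $\langle\phi_1,p_0\rangle\ne0$, and put $\gamma=-\re z_1<\lambda$. For large
$t$, both $\|Bp(t)-n(t)\|_1$ and $\|n_\infty-n(t)\|_1$ lie between two positive multiples of $e^{-\gamma t}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p^{(k)}$ be the eigenvector at $z_k$ with $\langle\phi_k,p^{(k)}\rangle=1$. By \eqref{rate}, the firing rate
at a fixed positive time is a bounded functional of the initial datum. So the firing rate of $U_tp^{(k)}$ is
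$r_ke^{z_kt}$ for a constant $r_k$. Taking Laplace transforms in \eqref{duhamel} and continuing analytically to
$\re z>-\lambda$,
\[
\frac{r_k}{z-z_k}=\frac{\langle h(\cdot,z),p^{(k)}\rangle}{h(x_T,z)\,(1-e^{-\Psi(z)})}.
\]
The residue at $z_k$ gives $r_k=1/\Psi'(z_k)$.

(i) Write $p_0=\sum_k\langle\phi_k,p_0\rangle p^{(k)}+g$. Correspondingly $r=r_{\rm slow}+r_g$, where
$r_{\rm slow}(t)=\sum_k\langle\phi_k,p_0\rangle r_ke^{z_kt}$ is defined for all real $t$. Then
\[
(\Lambda_*p(t))(a)=P(a)\,r_{\rm slow}(t-a)\qquad\text{for all }a>0 .
\]
Eigenvalues on the line $\re z=-\lambda$ are simple. Hence \eqref{decay} and \eqref{rate} give
$|r_g(t)|\le Ce^{-\lambda t}\|p_0\|_X$ for $t\ge1$, and $\int_0^1|r_g|\le C\|p_0\|_X$. If
$\Theta\notin2\pi\mathbb Z$, the exponent $\lambda$ can be replaced by a larger one. By \eqref{Ptail},
\begin{align*}
I_1&:=\int_0^t|\Lambda_*p(t)-n(t)|\dd a\le Ce^{-\lambda t}\int_0^te^{\lambda s}|r_g(s)|\dd s,\\
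I_2&:=\int_t^\infty|\Lambda_*p(t)|\dd a\le Ce^{-\lambda t}\int_0^\infty e^{-\lambda s}|r_{\rm slow}(-s)|\dd s .
\end{align*}
The last integral is at most $C\|p_0\|_X$, since $\re z_k>-\lambda$. By \eqref{cond}, $\int n^{(k)}=0$ for $k\ne0$,
so $\Lambda_*p(t)$ has mass $1$. It follows that $\int_t^\infty n(t)\dd a\le I_1+I_2$. The total error is thus at
most $2(I_1+I_2)$.

(ii) Let $\theta$ be the H\"older exponent. The map $\Pi_{\lambda/\theta}F$ has finite rank on bounded functions
supported in $[0,1]$. So there is such a function $g$, real and nonzero, with $|g|\le1$, $\int g=0$ and
$\Pi_{\lambda/\theta}Fg=0$. Consider the probability densities $\mathbf 1_{[0,1]}$ and $\mathbf 1_{[0,1]}+g$. By
\eqref{lower}, their AS solutions stay at distance at least $ce^{-\lambda t}$. By \eqref{close}, the two estimates
are at distance $o(e^{-\lambda t})$. One of the two densities is therefore the required $n_0$.

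(iii) Formula \eqref{duhamel} for $p^{(k)}$ reads
\[
p^{(k)}=e^{-z_kt}Q_tp^{(k)}+r_k\int_0^te^{-z_ka}q(a,\cdot)\dd a .
\]
For $|\re z_k|<s<\lambda$, \eqref{laplace} gives $\Prob_v(T>t)\le e^{-st}\E_ve^{sT}\le Ce^{|v|}e^{-st}$. The first term
thus tends to $0$ in $L^1$, and $p^{(k)}=Fn^{(k)}$.

Put $g_t=2\re\big(\langle\phi_1,p_0\rangle e^{it\im z_1}n^{(1)}\big)$. By Lemma~\ref{slow}, \eqref{decay} and (i), we
have in $L^1$
\[
p(t)=Fn_\infty+e^{-\gamma t}Fg_t+o(e^{-\gamma t}),\qquad n(t)=n_\infty+e^{-\gamma t}g_t+o(e^{-\gamma t}).
\]
The operator $B$ is an $L^1$ contraction and $BFn_\infty=n_\infty$. Each $g_t$ changes sign and $q>0$, so
$\|Fg_t\|_1<\|g_t\|_1$. Therefore
\[
2\|g_t\|_1\ge\|BFg_t-g_t\|_1\ge\|g_t\|_1-\|Fg_t\|_1>0 .
\]
These quantities are continuous and periodic in $t$, and (iii) follows.
\end{proof}

\subsection{Small noise}

It remains to see how many modes a reverse transform for the hazard $S$ can carry.

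\begin{proposition}\label{small}
If $\mu\le(1+v_r)/2$, then $M=1$ for every $\sigma$. For fixed $\mu$ and $v_r$, the following holds as
$\sigma\to0$.
\begin{enumerate}
\item[(i)] If $\mu<1$, then $M=1$ for all small $\sigma$.
\item[(ii)] If $\mu=1$, then $M\sim\dfrac4{\pi^2}\log^2\dfrac1\sigma$.
\item[(iii)] If $\mu>1$, put $\alpha=\mu-1$ and $\beta=\mu-v_r$. There is a unique pair of positive numbers
$(\omega_*,J)$ such that
\[
\int_\alpha^\beta\sqrt{u^2-\alpha^2+i\omega_*}\dd u=\frac{\beta^2-\alpha^2}2+iJ ,
\]
and $M\sim J/(\pi\sigma^2)$. Moreover $\lambda\sim\alpha^2/(2\sigma^2)$, whereas $\gamma=O(\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{remark}
For the values $\mu=20$, $v_r=0.3$, $\sigma=0.4$ used in the simulations of \cite{DHT1}, the leading terms in (iii)
are about $26$ for $M$ and $1100$ for $\lambda$. In regime (iii), the error of $\Lambda_*$ decays at a rate of order
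$\sigma^{-2}$, and the generic error of $B$ at a rate $O(\sigma^2)$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{small}]
The first statement follows from Proposition~\ref{real} and Lemma~\ref{slow}. For the others, note that
$|M-\Theta/\pi|\le1$.

We begin with bounds on $m(x,z)$ for $z>0$. By \eqref{h}, $h$ is log-convex in $x$, so $\partial_xm\ge0$. The Riccati
equation $\partial_xm+m^2-xm=z$ then bounds $m$ from above. By \eqref{hprop}, the equation $Lh=zh$ can also be written
$m(x,z)\,(m(x,z+1)-x)=z$, which turns the upper bound into a lower one. Thus
\begin{equation}\label{mbounds}
\frac{2z}{\sqrt{x^2+4z+4}-x}\le m(x,z)\le\frac{x+\sqrt{x^2+4z}}2 .
\end{equation}

(i) We may assume $(1+v_r)/2<\mu<1$, so that $x_r<0<x_T$. By \eqref{hprop}, $\lambda_1(0)=1$, and hence
$\lambda<1<\lambda_1(x_r)$. Also $\lambda_2(x_T)\ge1$, because the second eigenvalue of $-L$ on the whole line is $1$.
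So $\xi=1$ on $(\lambda,1)$, and \eqref{Psi} gives
\[
\Psi(z)=\log\frac{\lambda+z}{\lambda(1+z)}+\Psi_1(z),\qquad|\Psi_1(z)|\le4|z|\,\Psi(1)\quad\text{for }|z|\le\tfrac12 .
\]
By \eqref{mbounds}, $\Psi(1)=O(\sigma^{-2})$. The test function $\min(1,x_T-x)$ gives $\lambda\le Ce^{-(x_T-1)^2/2}$.
Hence $\lambda\Psi(1)\to0$, and uniformly for $0<y\le2\lambda$,
\[
\Psi(-\lambda+iy)=\log(y/\lambda)+i\pi/2+o(1).
\]
It follows that $y_*\sim\lambda$ and $\Theta\to\pi/2$.

(ii) Here $x_T=0$, $\lambda=1$ and $x_r=-R$, with $R=(1-v_r)/\eps\to\infty$. Rescaling $t$ in \eqref{h} and continuing
analytically, we obtain for $\re z>-4$
\[
R^zh(-R,z)=1-\frac{z(z+1)}{2R^2}
+\frac1{\Gamma(z)}\int_0^\infty t^{z-1}e^{-t}\Big(e^{-t^2/2R^2}-1+\frac{t^2}{2R^2}\Big)\dd t .
\]
The last term is at most $\Gamma(4+\re z)/(8R^4|\Gamma(z)|)$ in modulus. On the rectangle $|\re z|\le1$,
$0\le\im z\le2\log R$, Stirling's formula bounds this by $CR^{\pi-4}(\log R)^{3/2}$. So $R^zh(-R,z)\to1$ uniformly
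there. By \eqref{hprop}, on the rectangle minus the point $-1$,
\[
\Psi(z)=z\log R-\frac z2\log2+\frac12\log\pi-\log\Gamma\Big(\frac{z+1}2\Big)+o(1),
\]
with the branches that are real at $z=1$. For $1\le y\le2\log R$, Stirling's formula now gives
\begin{align*}
\re\Psi(-1+iy)&=\frac\pi4\,y-\log R+O(\log\log R),\\
\im\Psi(-1+iy)&=y\log R+O(\log R\,\log\log R).
\end{align*}
Hence $y_*\sim(4/\pi)\log R$ and $\Theta\sim(4/\pi)\log^2R$.

(iii) Here $x_T=-\alpha/\eps$ and $x_r=-\beta/\eps$. The operator $-L$ is unitarily equivalent to
$-\partial_x^2+x^2/4-1/2$. Using a test function supported in $[x_T-1,x_T]$ for the upper bound, we get
\[
x_T^2/4-1/2\le\lambda\le(|x_T|+1)^2/4+\pi^2 .
\]
So $\eps^2\lambda\to\alpha^2/4$. Put $\Phi_\eps(\zeta)=\eps^2\Psi(\zeta/\eps^2)$. By \eqref{mbounds}, for $\zeta>0$,
\[
\Phi_\eps(\zeta)\longrightarrow\Phi(\zeta):=\frac12\int_\alpha^\beta\big(\sqrt{u^2+4\zeta}-u\big)\dd u .
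\]
Formula \eqref{Psi} gives
\[
|\Phi_\eps(\zeta)|\le|\zeta|\,\Phi_\eps(1)\sup_{\nu\ge\eps^2\lambda}\Big|\frac{\nu+1}{\nu+\zeta}\Big| .
\]
By Vitali's theorem, the convergence is therefore locally uniform in $\C\setminus(-\infty,-\alpha^2/4]$.

As $\omega$ runs over $(0,\infty)$, the real part of $\sqrt{u^2-\alpha^2+i\omega}$ increases strictly from
$\sqrt{u^2-\alpha^2}<u$ to infinity. So $\re\Phi((-\alpha^2+i\omega)/4)$ has a unique zero $\omega_*$, at which it
changes sign and $\im\Phi=J/2$. It follows that $4\eps^2y_*\to\omega_*$ and $\eps^2\Theta\to J/2$. Since
$2\eps^2=\sigma^2$, this gives the asymptotics of $M$.

Finally, the convergence near $\zeta=0$ shows that $\Psi'(0)\to\log(\beta/\alpha)$, and that
$\Psi(z)=\Psi'(0)z+O(\eps^2)$ on bounded sets. By Rouch\'e's theorem, $z_1=2\pi i/\Psi'(0)+O(\eps^2)$. Hence
$\gamma=O(\sigma^2)$.
\end{proof}

\section{Conclusions and perspectives}

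The link found in \cite{DHT1} runs essentially in one direction. Two distinct solutions of the AS equation never
approach each other faster than a fixed exponential, whereas the FP equation has modes that decay arbitrarily fast.
A linear map from potentials to ages must therefore discard all but finitely many modes. Apart from the stationary
one, the modes it keeps must oscillate, and oscillating modes exist exactly when the input lies above the midpoint of
reset and threshold.

The same analysis shows how far conclusions about long-time behavior can be transferred. By Lemma~\ref{slow}, the
spectral gap of the FP equation exceeds $\lambda$ exactly when $\Theta<2\pi$. This settles for the NLIF neuron the
comparison raised in \cite{BP}. In that case, by \eqref{lower}, the potential density relaxes strictly faster than the
age density, although the two models fire alike. When $\Theta>2\pi$, the two models share their slowest oscillations,
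and $\Lambda_*$ reads these off from the potential density.

Several questions remain open. For the hazard $S$, the condition $\mu>(1+v_r)/2$ is necessary for $M>1$ but not
sufficient, and we have not proved that the region $\Theta>2\pi$ is bounded by a single curve in the $(x_r,x_T)$ plane.
We have also not treated time-dependent inputs or coupled neurons, for which the fixed modes used here are no longer
available.

\end{document}
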